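# On Joint Energy Measurements for Sparse Graph Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalar ground-state energies determine the partition limit of a hyperfinite graph sequence, but not of a general bounded-degree sequence. We ask how many energies must be observed on the same assignment to recover the missing information. A task has *edge rank* at most $m$ if it depends on the state proportions and on $m$ linear edge statistics, with any number of states. We determine, up to constants, how accurately such tasks identify the $q$-quotient set. On all bounded-degree graphs, they identify it to Euclidean error $O(m^{-1/2})$, independently of $q$. This rate is sharp, and in $\ell^1$ a constant error remains until $m$ has order $q^2$. The lower bounds hold on cubic expanders. The same examples agree asymptotically on every task of rank $m$ and disagree on a task of rank $m+1$. Thus edge rank defines a strict infinite hierarchy of sparse graph limits, whereas for dense graphs rank one already determines the limit. The proof combines the Borsuk–Ulam theorem with locally testable encodings by proper $3$-colorings.

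## 1 Introduction

A graph representation intended for size transfer must retain the optimization values that a model will be asked to predict. For finite-state pairwise objectives, the relevant object is the quotient set $\mathcal S_q(G)$, which lists the vertex and edge statistics of all $q$-state assignments. Le and Weber (2026) compare it with a simpler representation by scalar energies. These determine its convex hull, which is asymptotically enough on hyperfinite graphs. In general it is not enough: an expander and two disjoint copies of it have equal energies and different balanced cuts.

That example has an inexpensive repair, since it suffices to observe the class sizes together with one energy. For dense graphs, this repair recovers the entire limit. For sparse graphs, one might expect that a few further energies would do so, especially if auxiliary states are free. We therefore ask:

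> How many edge statistics must be observed jointly to determine the $q$-quotient set of a bounded-degree graph, if arbitrarily many states may be used?

There are $q(q+1)/2$ edge statistics on $q$ states. We show that a constant fraction of this number is necessary, even to reach a fixed $\ell^1$ accuracy. In $\ell^2$, accuracy $\varepsilon$ requires $\Theta_D(\varepsilon^{-2})$ statistics for large $q$, where $D$ is the degree bound.

**Table 1.** Worst-case asymptotic distance between the $q$-quotient sets of two growing sequences that agree on all tasks of edge rank at most $m\ge1$. The first row is due to Le and Weber, and the last is immediate. The constant $c>0$ is absolute.

| Degree bound | Edge rank | $\ell^1$ error | $\ell^2$ error |
|---|---|---|---|
| $D\le2$ | any $m$ | $0$ | $0$ |
| $D\ge3$ | $m\le cq^2$ | $\Theta_D(1)$ | $\Theta_D(m^{-1/2})$ |
| any $D$ | $m\ge q(q+1)/2$ | $0$ | $0$ |

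**Contributions.**

1. **Transfer without hyperfiniteness.** Tasks of edge rank $m$ control all Euclidean $1$-Lipschitz tasks, with representation error at most $D^2/\sqrt m$ (Theorem 2).
2. **Matching lower bounds.** There are cubic expanders that agree asymptotically on all tasks of rank $m$, while their quotient sets on $O(\sqrt m)$ states stay an absolute constant apart in $\ell^1$ (Theorem 3 and Corollary 4).
3. **A strict hierarchy.** Each additional edge statistic gives a strictly stronger notion of convergence (Corollary 5).

### 1.1 Related work

**Quotients and energies.** Partition convergence was introduced by Bollobás and Riordan (2011). Quotient convergence is equivalent to convergence of microcanonical ground-state energies for dense graphs (Borgs et al., 2012) and for uniformly upper-regular graphs (Borgs et al., 2018). In our terminology, rank one suffices in both regimes. At bounded degree, the closest obstruction is the doubled expander of Borgs, Chayes and Gamarnik (2017, Example 4), also used by Le and Weber. A task of rank one separates that pair.

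**Small observations.** Szegedy (2026) shows that colored paths of length two determine local–global limits. He restricts the observed subgraph and keeps its full color distribution, whereas we restrict the dimension of the observation. Theorem 2 uses a device that also appears in his argument: a vertex's state records the proposed states of its neighbors.

**Coloring gadgets.** Our construction borrows long codes (Bellare, Goldreich and Sudan, 1998), their realization by powers of $K_3$ (Alon et al., 2004; Dinur, Mossel and Regev, 2009), and degree reduction by expanders (Papadimitriou and Yannakakis, 1991). Hiding a coloring by a random symmetry comes from zero-knowledge proofs (Goldreich, Micali and Wigderson, 1991). The use of Borsuk–Ulam in graph coloring goes back to Lovász (1978).

## 2 Quotient sets and edge rank

We use the normalization of Le and Weber. Let $G$ be a finite simple graph of maximum degree at most $D\ge1$. An assignment $c:V(G)\to[q]$ has quotient $G/c=(p,W)$, where

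$$
p_i=\frac{\#\{v:c(v)=i\}}{|V(G)|},\qquad
W_{ij}=\frac{\#\{(u,v):uv\in E(G),\ c(u)=i,\ c(v)=j\}}{|V(G)|}.
$$

The set $\mathcal S_q(G)$ of all quotients lies in the polytope $\mathsf Y_{D,q}$ of pairs in which $p$ is a probability vector, $W$ is symmetric and nonnegative, and $\sum_jW_{ij}\le Dp_i$.

All norms are entrywise. Write $\delta_{q,s}(G,H)$ for the $\ell^s$ Hausdorff distance between $\mathcal S_q(G)$ and $\mathcal S_q(H)$. A sequence is *growing* if its orders tend to infinity, and *partition convergent* if its quotient sets converge for every $q$.

A *task* is a Lipschitz function $F:\mathsf Y_{D,q}\to\mathbb R$, with value $T_F(G):=\min_{\mathcal S_q(G)}F$. Maxima are covered by changing sign.

**Definition 1 (Edge rank).** A task has *edge rank at most $m$* if

$$F(p,W)=\Phi(p,\Pi W)$$

for some linear map $\Pi$ into $\mathbb R^m$ and some function $\Phi$. Let $\eta^{(m)}_q(G,H)$ be the supremum of $|T_F(G)-T_F(H)|$ over such $q$-state tasks that are $1$-Lipschitz in $\ell^1$. Two growing sequences are *$m$-equivalent* if $\eta_Q^{(m)}(G_N,H_N)\to0$ for every $Q$.

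**Examples.** MAX-CUT, coloring defect and their balance-penalized versions have rank at most one. At rank $m$, one may optimize an energy under penalties on the class sizes and on $m-1$ other energies.

We measure the information missed at rank $m$ by

$$
\operatorname{Err}_s(D,q,m):=\sup\ \limsup_{N\to\infty}\delta_{q,s}(G_N,H_N),
$$

where the supremum is over $m$-equivalent $D$-bounded sequences.

## 3 Task-value transfer at bounded edge rank

The first result applies to every pair of bounded-degree graphs. All proofs are in Appendix B.

**Theorem 2 (Dimension-free transfer).** Let $q,m\ge1$ and $Q:=q\sum_{j\le D}\binom qj$. For all $D$-bounded graphs $G,H$,

$$
\delta_{q,2}(G,H)\le 2(1+D^2)\,\eta_Q^{(m)}(G,H)+\frac{D^2}{\sqrt m}.
$$

Consequently, the values of a $q$-state task that is $L$-Lipschitz in $\ell^2$ differ by at most $L$ times this bound.

The last term plays the role of the convexification gap in Le and Weber's transfer bound. It needs no decomposition of the graph and does not depend on $q$. Our main result shows that its order cannot be improved.

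**Theorem 3 (Separation at every rank).** There is an absolute constant $c_*>0$ with the following property. For every $m\ge1$, there are an integer $q_m\le108\sqrt m$ and two sequences $G_N,H_N$ of simple cubic expanders, of orders $\Theta_m(N)$, such that:

1. For every $Q$, every $Q$-state task $F$ of edge rank at most $m$ that is $L$-Lipschitz in $\ell^2$ satisfies
$$|T_F(G_N)-T_F(H_N)|=O_m(LN^{-1/2}).$$
The implied constant does not depend on $Q$.
2. Some $q_m$-state task $F$ of edge rank $m+1$ has $T_F(G_N)=0$ and $\liminf T_F(H_N)>0$.
3. For all large $N$, some point of $\mathcal S_{q_m}(G_N)$ has $\ell^1$ distance at least $c_*$ from $\mathcal S_{q_m}(H_N)$.

The expansion constants may depend on $m$.

**Corollary 4 (Sharp rates).** For $D\ge3$ and $1\le m\le(q/108)^2$,

$$
c_*\le\operatorname{Err}_1(D,q,m)\le2(1+D),\qquad
\frac{c_*}{218\sqrt m}\le\operatorname{Err}_2(D,q,m)\le\frac{D^2}{\sqrt m}.
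$$

Both errors vanish when $m\ge q(q+1)/2$.

Thus the rank needed to determine $\mathcal S_q$ is $\Theta(q^2)$, and unlimited auxiliary states save at most a constant factor. Degree three is the first degree at which this happens. Growing sequences of maximum degree two are hyperfinite, so scalar energies suffice for them by Le and Weber's convexification theorem.

**Corollary 5 (Strict hierarchy).** For every $m\ge1$, there is a sequence of cubic expanders along which all tasks of edge rank at most $m$ converge, but a task of rank $m+1$ does not. All microcanonical ground-state energies converge along this sequence, although it is not partition convergent.

## 4 Cubic expanders with matching energies

We build a multigraph whose proper $3$-colorings select, approximately, a point on a sphere in $\mathbb R^m$. Negating the colors selects the antipodal point. The graph $H_N$ must make such a selection, while $G_N$ also attains the center. Borsuk–Ulam will show that $m$ edge statistics cannot detect this difference.

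Implied constants are absolute unless they carry a subscript $m$. For even $N\ge4$, let $X_N$ be the cubic expander of Appendix A, with Poincaré constant $K_0$.

### 4.1 Labels and codes

Put $t:=\lceil\sqrt{2m}\rceil$, $I:=[t]\times\{t+1,\dots,2t\}$ and $M:=|I|=t^2$. By Kashin's theorem (Appendix A), there is an $m$-dimensional subspace $U\subset\mathbb R^I$ on which

$$\|a\|_1\ge c_0\sqrt M\,\|a\|_2,\tag{1}$$

where $c_0>0$ is absolute. Let $P$ be the orthogonal projection onto $U$, and let $\mathbb S$ be the unit sphere of $U$.

Set $\rho:=c_0/(8\sqrt{K_0})$. Choose a finite set $A=-A\subset\mathbb S$ such that every point of $\mathbb S$ has distance less than $\rho$ from $A$. Put

$$R:=\{(a,a')\in A^2:\|a-a'\|_2<2\rho\}.$$

For each $(i,j)\in I$, fix an odd function $\sigma_{ij}:A\to\{\pm1\}$ with $\sigma_{ij}(a)a_{ij}=|a_{ij}|$.

Negation has no fixed points on $A$ or $R$. For $Z\in\{A,R\}$, the *code graph* $K(Z)$ has as vertices the odd maps $u:Z\to\mathbb Z_3$. It joins $u$ to $u+\sigma$ for every odd $\sigma:Z\to\{\pm1\}$. It is the tensor power $K_3^{|Z|/2}$, and it contains the ordered triangles

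$$T(u,\sigma):=(u,\ u+\sigma,\ u+2\sigma).$$

The *orientation* of an ordered triangle $(v_0,v_1,v_2)$ under a proper $\mathbb Z_3$-coloring $f$ is $f(v_1)-f(v_0)\in\{\pm1\}$. The *codeword* with label $z\in Z$ and shift $r\in\mathbb Z_3$ is the proper coloring $u\mapsto u(z)+r$. It gives $T(u,\sigma)$ the orientation $\sigma(z)$.

Orientations can be copied. A proper coloring of the prism $K_2\square K_3$ gives its two triangles the same orientation, because the maps $j\mapsto r+j$ and $j\mapsto r'-j$ always agree somewhere. Conversely, let $P_3$ be the three-vertex path. Any equally oriented colorings of the end triangles of $P_3\square K_3$ extend properly, by giving the middle triangle a shift used by neither end.

### 4.2 The graphs

**The base multigraph $\Gamma$.** Place a copy of the vertex set of $K(A)$ at each vertex $x$ of $X_N$. Place a copy of the vertex set of $K(R)$ at each edge $e$. Index the two coordinates of that copy of $R$ by the ends of $e$, with projections $\operatorname{pr}_x$.

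Choose a positive integer $b$ and positive integers $\mu_{ij}$, for $(i,j)\in I$, with sum $b$. We require the $\mu_{ij}$ to be within a factor two of each other, and their $2t$ row and column sums to be distinct. This is possible because $t\ge2$. Scale these integers so that the equal distributions required below are exact. They depend only on $m$.

The edges of $\Gamma$ are divided into *cells*. Every cell has its own edges, so parallel edges are allowed.

- **Test cells.** Each code receives $b$ triangles $T(u,\sigma)$, distributed equally over all pairs $(u,\sigma)$.
- **Link cells.** Each incident pair $(x,e)$ receives $b$ copies of $P_3\square K_3$, distributed equally over all triples $(u,w,\sigma)$. The end triangles are $T(u,\sigma)$ at $x$ and $T(w,\sigma\circ\operatorname{pr}_x)$ at $e$. The middle triangle has new vertices.
- **Output cells.** For each $x$ and $(i,j)\in I$, add $\mu_{ij}$ prisms, distributed equally over $u$. One triangle is $T(u,\sigma_{ij})$ at $x$, and the other has new vertices. The first two new vertices are *outputs*, with *addresses* $i$ and $j$. The edge between them is *marked*.
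- **Address cells.** For each $k\in[2t]$, place one of our cubic expanders on all outputs with address $k$. Subdivide each of its edges by a new *relay* with address $k$. Each resulting two-edge path is a cell.

All other vertices are *plain*. The multigraph is loopless, has $\Theta(Nb)$ edges, and has degrees between $2$ and $O_m(1)$.

**Degree reduction.** Replace each vertex of $\Gamma$, of degree $d$, by a *cloud*. Start with $X_k$ for the least even $k\ge4$ with $3k/2\ge d$. Subdivide $d$ of its edges, attach a pendant *port* to each subdividing vertex, and replace every vertex of degree three by a triangle. The neighbors of ports are *tips*, and the remaining non-ports are *interior*.

A cloud has $\Theta(d)$ vertices. Its edge expansion is bounded below by an absolute constant, by (E3) in Appendix A.

For each edge of $\Gamma$, join two corresponding ports by a *bridge*, using every port once. Call the resulting graph $C$, and put $n:=|V(C)|=\Theta(Nb)$. The ratio $n/N$ depends only on $m$. In quotients of $C$, cloud edges have weight one and bridges have weight two.

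**The two cubic graphs.** Define $G_N$ and $H_N$ as follows.

| | Vertex set | Over a cloud edge $uv$ | Over a bridge $uv$ |
|---|---|---|---|
| $G_N$ | $V(C)\times\mathbb Z_3$ | $(u,r)\sim(v,r)$ | $(u,r)\sim(v,r')$ for $r\ne r'$ |
| $H_N$ | $V(C)\times\{0,1\}$ | $(u,r)\sim(v,r)$ | $(u,r)\sim(v,r')$ for all $r,r'$ |

Both graphs are simple and cubic. Assignments that ignore $r$ show that

$$\mathcal S_Q(C)\subseteq\mathcal S_Q(G_N)\cap\mathcal S_Q(H_N).\tag{2}$$

### 4.3 Matching any $m$ edge statistics

**Proposition 6 (Simulation).** The following hold in $\ell^2$, uniformly in $Q$.

1. Every point of $\mathcal S_Q(H_N)$ is within $O_m(n^{-1/2})$ of $\mathcal S_Q(C)$.
2. Let $(p,W)\in\mathcal S_Q(G_N)$, and let $\Pi$ be a linear map into $\mathbb R^m$. There is a point $(p,W')\in\operatorname{conv}\mathcal S_Q(C)$, within $O_m(n^{-1/2})$ of $\mathcal S_Q(C)$, such that $\Pi W'=\Pi W$.

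The simulating assignment depends on $\Pi$. We next exhibit a quotient that no single assignment of $C$ can approximate in all coordinates.

### 4.4 A quotient that cannot be simulated

A *base state* consists of a color in $\mathbb Z_3$ and a *role*: plain, output $k$, or relay $k$, where $k\in[2t]$. Two base states are *compatible* if their colors differ and their roles form one of the following pairs:

- plain and plain;
- plain and any output;
- output $k$ and output $l$, with $k\ne l$;
- output $k$ and relay $k$.

A *state* is a base state together with a *flag*: interior, tip, head or tail. Since $t\le2\sqrt m$, the number of states is

$$q_m:=12(4t+1)\le108\sqrt m.$$

An unordered pair of states is *allowed* in either of two cases:

- the base states are equal, and the flags are interior–interior, interior–tip, tip–head or tip–tail;
- the base states are compatible, and the flags are head–tail.

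Orient the edges of each cell by a fixed rule for its type. Every port is then a head or a tail. Let $\tau$ assign to $(v,r)\in V(G_N)$ the color $r$, the role of the cloud containing $v$, and the flag of $v$. Every edge receives an allowed pair. Write $G_N/\tau=(p^*,W^*)$. The vector $p^*$ does not depend on $N$.

Define

$$\operatorname{Def}(p,W):=\|p-p^*\|_1+\sum_{(\alpha,\beta)\text{ not allowed}}W_{\alpha\beta}.$$

For $k,l\in[2t]$, also define

$$
J_{kl}(W):=\sum_{\substack{\alpha\text{ has role output }k\\ \beta\text{ has role output }l}}
\bigl(\operatorname{color}(\beta)-\operatorname{color}(\alpha)\bigr)W_{\alpha\beta},
$$

with color differences represented in $\{-1,0,1\}$. The six edges over a bridge have color differences that cancel. Hence

$$\operatorname{Def}(p^*,W^*)=0,\qquad J(W^*)=0.\tag{3}$$

The *weight* of a set of vertices of $\Gamma$ is the total size of their clouds divided by $n$. Let $w_k$ be the weight of the outputs with address $k$, and put $\beta_{ij}:=2N\mu_{ij}/n$. All outputs have degree six. Therefore the $w_k$ are distinct, independent of $N$, and of order $1/t$. Also $\beta_{ij}=\Theta(1/M)$.

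**Proposition 7 (Decoding).** There is an absolute $\varepsilon_0>0$ with the following property. Suppose $(p,W)\in\mathcal S_{q_m}(C)$ and $\varepsilon:=\operatorname{Def}(p,W)\le\varepsilon_0$. Then there are a map $\varphi:[2t]\to[2t]$ and a vector $\bar y\in[-1,1]^I$ such that

$$\sum_k\Bigl|w_k-\sum_{i:\varphi(i)=k}w_i\Bigr|=O(\varepsilon),\tag{4}$$

$$\|P\bar y\|_2\ge\tfrac12c_0\sqrt M,\tag{5}$$

$$
\Bigl\|J(W)-\sum_{(i,j)\in I}\beta_{ij}\bar y_{ij}
\bigl(E_{\varphi(i)\varphi(j)}-E_{\varphi(j)\varphi(i)}\bigr)\Bigr\|_1=O(\varepsilon).\tag{6}
$$

Here $E_{kl}$ denotes a matrix unit.

An assignment with small defect may rename the addresses, but (4) prevents it from merging many of them. The signal in (5) therefore survives in $J(W)$, in contrast with (3).

## 5 Discussion

Joint energy measurements give an accurate Euclidean description of quotient sets on all bounded-degree graphs. No fixed number of them determines the partition limit, and the worst-case error now has matching bounds in both norms for $m\le cq^2$.

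We have not determined the leading constant in the $q^2$ threshold. Our examples also use triangles essentially, and we do not know whether the hierarchy remains strict at large girth. Finally, these are statements about information: tasks of small edge rank can still be hard to solve.

## Appendix A. Standard tools

**Kashin's theorem** (Kashin, 1977). There is an absolute $c_0>0$ such that every $\mathbb R^M$ has a subspace of dimension $\lfloor M/2\rfloor$ on which (1) holds.

**Borsuk–Ulam** (see Matoušek, 2003). A continuous map from the closed $m$-dimensional ball to $\mathbb R^m$ has a zero if it is odd on the boundary.

**Expanders.** We use three facts.

**(E1)** There is an absolute $K_0$ and, for every even $N\ge4$, a simple cubic graph $X_N$ on $N$ vertices such that every map $g$ into a Euclidean space satisfies

$$\mathbb E_x\|g(x)-\mathbb Eg\|_2^2\le K_0\,\mathbb E_{xx'\in E(X_N)}\|g(x)-g(x')\|_2^2.$$

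For large $N$, this follows from Bollobás (1988) and Cheeger's inequality. For the remaining orders, take any connected cubic graphs.

**(E2)** Label the vertices of a graph with edge expansion $h$. If $k$ edges have differently labeled ends, then at most $2k/h$ vertices lie outside a largest label class. Indeed, expansion applies to each of the other classes.

**(E3)** Suppose a bounded-degree graph is partitioned into nonempty parts indexed by $V(X_N)$. Suppose the parts have bounded size and bounded diameter in the graph, and parts with adjacent indices are a bounded distance apart. Then its edge expansion is bounded below in terms of these bounds.

To prove (E3), take a vertex set $S$, and let $S'$ index the parts contained in $S$. Every part split by $S$, and every edge of $X_N$ leaving $S'$, can be charged to a nearby edge leaving $S$. Each edge is charged boundedly often. Expansion of $X_N$ then bounds $\min\{|S|,|S^c|\}$ by a constant times $|\partial S|$.

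The next lemma is a form of the stability theorem of Alon et al. (2004). We include a proof because independence of $k$ is essential.

**Lemma 8 (Code stability).** If $f:\mathbb Z_3^k\to\mathbb Z_3$ makes an $\varepsilon$ fraction of the edges of $K_3^k$ monochromatic, then it agrees with some map $u\mapsto\pm u_i+r$ outside an $O(\varepsilon)$ fraction of the vertices.

*Proof.* We may assume that $\varepsilon$ is smaller than an absolute constant. Let $g:=e^{2\pi\mathrm i f/3}$. A character $\alpha$ with $|\alpha|$ nonzero coordinates has random-walk eigenvalue $(-1/2)^{|\alpha|}$. Computing the correlation of $g$ along an edge gives

$$\sum_\alpha|\widehat g(\alpha)|^2\bigl((-\tfrac12)^{|\alpha|}+\tfrac12\bigr)=\tfrac32\varepsilon.$$

The bracket is zero when $|\alpha|=1$ and at least $3/8$ otherwise. Thus $g=\sum_i g_i(u_i)+g'$, where $g_i$ is the level-one part in coordinate $i$ and $\mathbb E|g'|^2\le4\varepsilon$. Put $v_i:=\mathbb E|g_i|^2$ and $v(S):=\sum_{i\in S}v_i$.

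Split the coordinates into $S$ and $S^c$, and take independent uniform points $(x,y)$ and $(x',y')$. Define

$$\mathcal A:=\{g(x,y)\ne g(x',y)\},\qquad \mathcal B:=\{g(x,y)\ne g(x,y')\}.$$

Distinct cube roots of unity are $\sqrt3$ apart, so Parseval gives $\Pr(\mathcal A)\ge\frac23v(S)$. By Markov's inequality, $\mathcal A$ differs with probability $O(\varepsilon)$ from the event

$$\Bigl|\sum_{i\in S}\bigl(g_i(x_i)-g_i(x_i')\bigr)\Bigr|>\sqrt3/2,$$

which depends only on $(x,x')$. The same argument applies to $\mathcal B$ and $(y,y')$. Hence

$$\Pr(\mathcal A\cap\mathcal B)\ge\tfrac49v(S)v(S^c)-O(\varepsilon).$$

A sum of two cube roots of unity determines the unordered pair. Therefore, on $\mathcal A\cap\mathcal B$,

$$|g(x,y)+g(x',y')-g(x',y)-g(x,y')|\ge1.$$

The level-one terms cancel in this expression, so its second moment is $O(\varepsilon)$. It follows that $v(S)v(S^c)=O(\varepsilon)$.

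Averaging over $S$ gives $\sum_{i\ne j}v_iv_j=O(\varepsilon)$. Since $1-4\varepsilon\le\sum_iv_i\le1$, some $v_i$ is $1-O(\varepsilon)$. Rounding $g_i$ to the nearest cube root shows that $f$ agrees with a function of $u_i$ outside an $O(\varepsilon)$ fraction. This function must be a bijection, since otherwise it makes at least a third of the edges monochromatic. Every bijection of $\mathbb Z_3$ has the stated form. ∎

## Appendix B. Omitted proofs

### B.1 Proof of Theorem 2

Fix an assignment $c$ of $G$ with quotient $(p,W)$. Give $v$ the refined state $(c(v),S(v))$, where $S(v)$ is the set of states of its neighbors. There are $Q$ possible refined states. Let $\hat p$ be their proportions. Then

$$\sum_{S\ni j}\hat p_{(i,S)}\le W_{ij}.\tag{7}$$

Call the $m-1$ largest entries of $W$ *heavy*, or all entries if there are fewer. Every other entry is at most $D/m$. Their sum is at most $D$, so their Euclidean norm is at most $D/\sqrt m$.

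For $(\hat p',\hat W')\in\mathsf Y_{D,Q}$, let $(p',W')$ be the point obtained by forgetting the sets. Define

$$
\alpha:=\|\hat p'-\hat p\|_1,\qquad
\beta:=\sum_{\substack{(i,S),(j,T)\\ j\notin S}}\hat W'_{(i,S),(j,T)},\qquad
\gamma:=\sum_{(i,j)\text{ heavy}}|W'_{ij}-W_{ij}|.
$$

The task $F:=\alpha+\beta+\gamma$ has edge rank at most $m$, is $2$-Lipschitz in $\ell^1$, and has $T_F(G)=0$. Choose a quotient of $H$ at which $F\le2\eta_Q^{(m)}(G,H)$.

The degree bound and (7) give $W'_{ij}\le DW_{ij}+r_{ij}$, where

$$
r_{ij}:=D\sum_{S\ni j}|\hat p'_{(i,S)}-\hat p_{(i,S)}|
+\sum_{S\not\ni j}\sum_T\hat W'_{(i,S),(j,T)}.
$$

Since $|S|\le D$, we have $\|r\|_1\le D^2\alpha+\beta$. Apply $|W'_{ij}-W_{ij}|\le DW_{ij}+r_{ij}$ to the entries that are not heavy. This yields

$$
\|(p',W')-(p,W)\|_2
\le\alpha+\gamma+\frac{D^2}{\sqrt m}+D^2\alpha+\beta
\le(1+D^2)F+\frac{D^2}{\sqrt m}.
$$

Exchanging $G$ and $H$ completes the proof. ∎

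### B.2 Proof of Proposition 6

*Concentration.* Suppose a random assignment of $C$ is a function of $O_m(n)$ independent variables, each affecting $O_m(1)$ vertices. Resampling one variable moves the quotient by $O_m(1/n)$ in $\ell^1$, and hence in $\ell^2$. Summing the Efron–Stein inequality over the coordinates bounds the expected squared Euclidean distance from the mean by $O_m(1/n)$. Thus the mean is within $O_m(n^{-1/2})$ of $\mathcal S_Q(C)$, for every $Q$.

*Part 1.* Let $c$ be an assignment of $H_N$. Choose an independent uniform bit $r$ for each cloud, and give each vertex $v$ of that cloud the state $c(v,r)$. Bridges join different clouds, so the mean quotient is exactly $H_N/c$. Concentration applies because clouds have size $O_m(1)$.

*A sphere of random colorings.* For $s\in\mathbb S$, let $\nu_s$ be the probability measure on $A$ proportional to $(\rho-\|a-s\|_2)_+$. It is continuous in $s$ and satisfies $\nu_{-s}(-a)=\nu_s(a)$. Any two points in its support form a pair in $R$.

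Construct a random proper coloring $f_s$ of $\Gamma$ as follows.

1. Draw independent labels $a_x\sim\nu_s$, and give each edge $xx'$ the label $(a_x,a_{x'})$.
2. Color each code by the codeword with its label and an independent uniform shift.
3. Extend uniformly to a proper coloring of each link and output cell.
4. Give each relay a uniform color among those unused by its neighbors.

The extensions exist by Section 4.1. The law of $f_s$ is continuous in $s$ and invariant under adding a constant to all colors. Moreover, $-f_s$ has the law of $f_{-s}$. Each independent choice affects $O_m(1)$ vertices.

*Part 2.* Let $G_N/c=(p,W)$. Regard $f_s$ as constant on clouds, and put $c_s(v):=c(v,f_s(v))$. Each $f_s(v)$ is uniform, so the mean quotient of $c_s$ has the form $(p,W_s)$.

The equal mixture of the laws of $f_s$ and $f_{-s}$ is invariant under all permutations of $\mathbb Z_3$. On each bridge it is therefore uniform on the six unequal color pairs. On each cloud edge it is uniform on the three equal pairs. Consequently,

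$$W_s+W_{-s}=2W.\tag{8}$$

For $\lambda\in[0,1]$, let each vertex independently keep its state with probability $\lambda$, and otherwise draw a new state from $p$. The mean quotient is $(p,W_{s,\lambda})$. It is continuous in $(s,\lambda)$ and independent of $s$ at $\lambda=0$. Thus

$$\lambda s\longmapsto\Pi(W_{s,\lambda}-W)$$

is a continuous map from the unit ball of $U$ to $\mathbb R^m$. By (8), it is odd on the boundary, so it has a zero. Take $W':=W_{s,\lambda}$ at that zero and apply concentration. ∎

### B.3 Proof of Proposition 7

Fix an assignment of $C$ with defect $\varepsilon$. At most $\varepsilon n$ edges receive pairs that are not allowed. All constants in this proof are independent of $m$.

*Step 1: recovering base states.* The allowed neighbors of a head with base state $\omega$ are tips with base state $\omega$ and tails with base states different from $\omega$. No two of these, equal or distinct, form an allowed pair. The same holds with heads and tails exchanged. Hence a triangle of allowed edges contains neither flag.

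Every non-port lies in a triangle, and these triangles are disjoint. So only $O(\varepsilon n)$ non-ports are flagged head or tail. Since $\|p-p^*\|_1\le\varepsilon$, only $O(\varepsilon n)$ ports have another flag. It follows that all but $O(\varepsilon n)$ cloud edges have equal base states, and all but $O(\varepsilon n)$ bridges have compatible ones.

Give each vertex of $\Gamma$ a most frequent base state in its cloud. By (E2), only $O(\varepsilon n)$ vertices of $C$ disagree with their cloud. Call the resulting roles on $\Gamma$ *claimed roles*, and let $f$ be the resulting coloring. Call a cell *good* if all its edges have compatible states. Then:

- only $O(\varepsilon n)$ cells are bad;
- the weight distributions of the claimed and true roles differ by $O(\varepsilon)$ in $\ell^1$;
- computing $J$ from these cloud states changes it by $O(\varepsilon)$ in $\ell^1$.

*Step 2: recovering addresses.* The role relay $k$ is compatible only with output $k$, which is not compatible with itself. So a triangle in a good cell contains no claimed relay.

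Every vertex of a test, link or output cell lies in a triangle of that cell. The degree of a non-relay is at most a constant times the number of such cells containing it. Therefore the non-relays that claim to be relays have weight $O(\varepsilon)$. Comparing total weights shows that all but $O(\varepsilon n)$ true relays claim to be relays.

If a good address cell has a claimed relay in the middle, both its ends claim the same output role. Apply (E2) to each address expander. We obtain a map $\varphi$ such that, with $O(\varepsilon n)$ exceptions in total, outputs with address $i$ claim the role output $\varphi(i)$.

Comparing total weights again shows that the non-outputs claiming an output role have weight $O(\varepsilon)$. Comparing the weights of the individual output roles now gives (4).

*Step 3: recovering labels.* For $\xi\in V(X_N)\cup E(X_N)$, let $\varepsilon_\xi$ be the fraction of bad test cells in the code at $\xi$. Since $n=\Theta(Nb)$,

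$$\sum_\xi\varepsilon_\xi=O(\varepsilon N).$$

At most an $\varepsilon_\xi$ fraction of the edges of that code graph are monochromatic. By Lemma 8, $f$ agrees there with a codeword outside an $O(\varepsilon_\xi)$ fraction of the vertices. Denote the labels of these codewords by $a_x\in A$ and $z_e\in R$.

Suppose $\operatorname{pr}_xz_e\ne a_x$ for an incident pair $(x,e)$. At least half of the odd functions $\sigma:A\to\{\pm1\}$ distinguish these two labels. In a uniformly chosen link cell for this pair, each of the six end vertices is uniform in its code. Thus a fraction at least

$$\tfrac12-O(\varepsilon_x+\varepsilon_e)$$

of these cells have oppositely oriented end triangles, and are bad. Summing over incident pairs shows that only $O(\varepsilon N)$ pairs are inconsistent.

Hence $\|a_x-a_{x'}\|_2<2\rho$ on all but an $O(\varepsilon)$ fraction of the edges of $X_N$. With $\bar a:=\mathbb E_xa_x$, (E1) gives

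$$\mathbb E_x\|a_x-\bar a\|_2\le2\sqrt{K_0}\,\rho+O(\sqrt\varepsilon)=\tfrac14c_0+O(\sqrt\varepsilon).$$

Put $y_x:=(\sigma_{ij}(a_x))_{(i,j)\in I}$ and $\bar y:=\mathbb E_xy_x$. We have $\langle y_x,a_x\rangle=\|a_x\|_1$ and $\|y_x\|_2=\sqrt M$. Since $\bar a$ lies in the unit ball of $U$, (1) yields

$$
\|P\bar y\|_2\ge\langle\bar y,\bar a\rangle
=\mathbb E_x\|a_x\|_1-\mathbb E_x\langle y_x,a_x-\bar a\rangle
\ge\sqrt M\bigl(\tfrac34c_0-O(\sqrt\varepsilon)\bigr).
$$

This proves (5) for a sufficiently small absolute $\varepsilon_0$.

*Step 4: reading the outputs.* The marked edges are exactly the edges of $\Gamma$ between true outputs. By Step 2, only $O(\varepsilon n)$ other edges join claimed outputs.

All but $O(\varepsilon n)$ output cells have three properties: the cell is good, its code triangle agrees with the decoded codeword, and its outputs claim the addresses $\varphi(i),\varphi(j)$. The second property uses the equal distribution of $u$ and the bound on $\sum_x\varepsilon_x$.

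In each such cell, the prism copies the orientation, so the color difference on the marked edge is $\sigma_{ij}(a_x)$. Each $x$ has $\mu_{ij}$ cells of class $(i,j)$, and each orientation of a bridge contributes $2/n$ to $W$. Summing these contributions gives (6). ∎

### B.4 Proof of Theorem 3

*Expansion.* Assign each vertex code and its link and output cells to the corresponding vertex of $X_N$. Assign each edge code to one endpoint, and each relay to the part of one neighbor. Lift this partition to $G_N$ and $H_N$. Code graphs and clouds are connected, and each bridge lifts to a connected graph, either $C_6$ or $C_4$. So (E3) applies, with bounds depending only on $m$.

*Part 1.* By (2) and Proposition 6, both $T_F(G_N)$ and $T_F(H_N)$ lie between $T_F(C)-O_m(Ln^{-1/2})$ and $T_F(C)$.

*Part 2.* Consider

$$F(p,W):=\operatorname{Def}(p,W)+\Bigl\|P\bigl(J_{ij}(W)/\mu_{ij}\bigr)_{(i,j)\in I}\Bigr\|_2.$$

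Its first term uses one edge statistic and its second uses $m$. By (3), $T_F(G_N)=0$.

Take a quotient of $C$ whose defect $\varepsilon$ is sufficiently small in terms of $m$. The $w_k$ are positive, so (4) makes $\varphi$ surjective and hence bijective. They are distinct, so (4) then makes $\varphi$ the identity. By (5) and (6), the second term of $F$ is at least

$$\frac Nn\,c_0\sqrt M-O(\varepsilon).$$

For larger defects, the first term is bounded away from zero. Thus $T_F(C)$ has a positive lower bound independent of $N$. Proposition 6(1) gives $\liminf T_F(H_N)>0$. By Part 1, the rank of $F$ is exactly $m+1$.

*Part 3.* Take a quotient of $C$ with defect $\varepsilon\le\varepsilon_0$. Since $w_k=\Theta(1/t)$, (4) shows that $\varphi$ misses only $O(\varepsilon t)$ addresses. The number of addresses that share their image with another address is at most twice the number missed. The pairs $(i,j)$ involving these addresses therefore have total $\beta$-weight $O(\varepsilon)$.

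The remaining terms of the sum in (6) have disjoint supports, and each has $\varphi(i)\ne\varphi(j)$. Moreover, (5) gives

$$\|\bar y\|_1\ge\|\bar y\|_2^2\ge c_0^2M/4.$$

Since $\beta_{ij}=\Theta(1/M)$, we obtain $\|J(W)\|_1\ge c_1-O(\varepsilon)$ for an absolute $c_1>0$. Hence there is an absolute $c_2>0$ such that

$$\operatorname{Def}(p,W)+\|J(W)\|_1\ge c_2\qquad\text{on all of }\mathcal S_{q_m}(C).$$

This function is $2$-Lipschitz in $\ell^1$ and vanishes at $G_N/\tau$. That point is therefore at distance at least $c_2/2$ from $\mathcal S_{q_m}(C)$. For fixed $m$, Proposition 6(1) proves the claim with $c_*:=c_2/4$. ∎

### B.5 Proof of Corollary 4

The upper bounds follow from Theorem 2 and the diameter of $\mathsf Y_{D,q}$. If $m\ge q(q+1)/2$, every $q$-state task has rank at most $m$. This includes the distance to any given point, so both errors vanish.

For the lower bounds, the sequences of Theorem 3 are $m$-equivalent, and $q\ge q_m$. Regard the point $z$ from Theorem 3(3) as a $q$-quotient by leaving the extra states empty. Merging those states into state $1$ is nonexpansive in $\ell^1$ and fixes $z$. Thus $\|z-z'\|_1\ge c_*$ for every $z'\in\mathcal S_q(H_N)$.

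The vectors $z,z'$ are nonnegative and have the same total mass, because both graphs are cubic. The support of $z$ has at most $q_m+q_m^2$ coordinates. Therefore

$$
c_*\le\|z-z'\|_1=2\|(z-z')_+\|_1\le2(q_m+1)\|z-z'\|_2\le218\sqrt m\,\|z-z'\|_2.\qquad∎
$$

### B.6 Proof of Corollary 5

By compactness of the Hausdorff hyperspaces and a diagonal argument, pass to a subsequence on which both sequences of Theorem 3 are partition convergent. Interleave them. Part 1 gives convergence of every task of rank at most $m$. Part 2 gives a task of rank $m+1$ that does not converge, which also rules out partition convergence.

Finally, fix $Q$ and a symmetric matrix $B$. The two limiting quotient sets have the same image under

$$(p,W)\longmapsto(p,\langle B,W\rangle),$$

because the distance to any point of the target space is a task of rank at most one. For a partition-convergent sequence, the limiting microcanonical ground-state energy is, up to normalization and sign, the extremum of $\langle B,W\rangle$ over the limiting quotient set at prescribed $p$ (Borgs et al., 2018, Theorem 2.6(i)). These limits therefore agree on the two subsequences. ∎
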